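# Approximating Matrix-based Rényi's Entropy from Linearly Many Evaluations of an Infinitely Divisible Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-based Rényi's entropy of order $\alpha$ is a function of $\mathrm{tr}(G^\alpha)$, where $G$ is the normalized $n\times n$ Gram matrix of an infinitely divisible kernel. For fractional $\alpha$, published methods need nearly quadratically many entries of $G$ to guarantee a small relative error. We show that $\Theta(n)$ entries are necessary and sufficient for every order $1<\alpha\le2$ and every fixed relative error $\epsilon$. For every real $\alpha>1$, we determine the optimal exponent of $n$ to be $\max\{1,\frac{1-\epsilon}{1+\epsilon}(2-\frac2\alpha)\}$. Nothing is assumed about the dimension, the bandwidth, the rank or the condition number. The proof rests on a structure theorem: up to a factor $n^{o(1)}$, $\mathrm{tr}(G^\alpha)$ is a sum over clusters, on each of which a Hadamard root of the kernel is replaced by a matrix of rank $n^{o(1)}$. A random cluster can be examined without constructing the others. The bounds count kernel evaluations, and the remaining arithmetic is polynomial in $n$.

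## I. Introduction

Entropy and mutual information are common objectives in learning, but they are hard to estimate through densities in high dimension. Matrix-based Rényi's entropy [1], [2] replaces the density by the spectrum of a kernel Gram matrix $G$. It is used in feature selection and information bottleneck training, and its exponential is the order-$\alpha$ Vendi score of diversity [3].

Its main drawback is its cost. Gong, Dong, Yu and Dong [4] replaced the eigendecomposition by randomized trace estimation and polynomial approximation. To go below quadratic cost they also used a clustered low-rank approximation of $G$ in the style of [5], with an error bound that involves the norm of $G^{-1}$. They left tighter upper bounds and lower bounds as open problems. Dong *et al.* [6] then proved guarantees of the form $|\tilde S-S_\alpha(G)|\le\epsilon S_\alpha(G)$, which is also the error measured in the experiments of [4]. These algorithms all start from the full matrix $G$, and so from about $n^2/2$ kernel evaluations. We ask how many evaluations this guarantee requires.

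Results that read few entries cover special cases. The Frobenius norm of a positive semi-definite (PSD) matrix, which gives order two, can be estimated from $O(n)$ entries [7]. Integer Schatten norms of incoherent low-rank matrices are treated in [8]. Kernel sums and the top eigenvalue are treated in [9], [10], using the coordinates of the data. For $\alpha<2$, the sampling guarantees of [11] need a bounded feature dimension or a truncated spectrum.

Write $\beta=\frac{1-\epsilon}{1+\epsilon}$. For fractional orders, the best bound we can derive from published methods comes from reading a random principal submatrix. It costs $n^{2\beta+o(1)}$ entries, which approaches $n^2$ as $\epsilon\to0$. In related models fractional orders are provably harder than integer ones. This holds for samples from a discrete distribution [12], and linear sketches of Schatten norms need dimension $n^{2-o(1)}$ unless the order is an even integer [13].

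We show that the gap disappears for the kernels on which the entropy is defined. The definition asks for an *infinitely divisible* kernel, a hypothesis that the algorithms of [4], [6] do not use. It lets us write the kernel matrix as the $L$-th entrywise power of a PSD matrix $A$, with $L\approx\log n$. We apply the Nyström method [14] to $A$ instead of $G$. The power of a low-rank approximation of $A$ can have full rank, so small eigenvalues are not discarded. We prove that whatever this approximation misses is either negligible or concentrated on small clusters, and we recurse on those clusters. Our contributions are as follows.

- We prove a structure theorem, in terms of clusters and low rank, for every infinitely divisible Gram matrix (Theorem 1).
- We estimate the entropy to relative error $\epsilon$ from $O(n)$ kernel evaluations when $1<\alpha\le2$, and from $n^{\max\{1,\beta(2-2/\alpha)\}+o(1)}$ evaluations for every real $\alpha>1$ (Theorems 2 and 3).
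- We prove matching lower bounds, which hold already for the Gaussian kernel (Theorem 4).

These results are asymptotic. The constants are very large, and we do not claim linear running time.

## II. Preliminaries

We write $\circ$ for the Hadamard product and $X^{\circ t}$ for the entrywise power, with $X^{\circ0}$ the all-ones matrix. The principal submatrix on an index set $V$ is $X_V$, and $\|X\|_p$ is the Schatten $p$-norm. Eigenvalues are listed in decreasing order, and $\log$ has base two. Throughout, $\alpha>1$ is fixed and $\alpha'=\alpha/(\alpha-1)$.

**Definition 1** ([1]). A symmetric matrix $K$ with nonnegative entries is *infinitely divisible* if $K^{\circ t}\succeq0$ for all $t>0$. Let $K$ be such an $n\times n$ matrix with unit diagonal, and put $G=K/n$ and $Z(X)=\mathrm{tr}(X^\alpha)$. The matrix-based Rényi's entropy is

$$S_\alpha(G)=\frac{\log Z(G)}{1-\alpha}=\frac{\alpha\log n-\log Z(K)}{\alpha-1}.\tag{1}$$

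We have $Z(K)\ge n$ and $0\le S_\alpha(G)\le\log n$. The Gaussian, Laplacian, rational quadratic and delta kernels are infinitely divisible, and so are their products. Rescaling to unit diagonal preserves the property, and a rescaled entry costs at most three kernel evaluations. We therefore count entries of $K$.

**Definition 2.** For $0<\epsilon<1$, let $Q_{\alpha,\epsilon}(n)$ be the least number of adaptively chosen entries from which a randomized algorithm can, for every $K$ as above, return $\tilde S$ with $|\tilde S-S_\alpha(G)|\le\epsilon S_\alpha(G)$ with probability at least $2/3$. The algorithm has no other access to the data, and arithmetic is exact.

A *$p$-sample* is a subset of $[n]=\{1,\dots,n\}$ that contains each index independently with probability $p$. If $|B|\le g/p$ and $U$ is a $p'$-sample independent of $B$, then Chernoff's inequality gives

$$|B\cap U|\le 2g\max\{1,p'/p\}\tag{2}$$

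except with probability $e^{-g/3}$. We need two further sampling facts. Both are standard in kind and are proved in the Appendix.

**Lemma 1.** Let $X\succeq0$ be indexed by $V\subseteq[n]$ and have diagonal entries at most $1$. Let $U$ be a $\rho$-sample and $g$ a positive integer. With probability at least $1-2ne^{-g/8}$, for all $k$,

$$\tfrac12\big(\rho\lambda_k(X)-g\big)\le\lambda_k(X_{V\cap U})\le2\rho\lambda_k(X)+g,$$

where the spectrum of the submatrix is padded with zeros.

**Lemma 2.** Let $a_j$, $j\in V\subseteq[n]$, be unit vectors, let $\Lambda$ be the intersection of $V$ with a $p$-sample, and let $\theta,\tau>0$. With probability at least $1-n^{1+2/\theta^2}e^{-\tau}$, the following holds for all vectors $r$ of length at most $1$. If $|\langle r,a_k\rangle|\le\theta$ for all $k\in\Lambda$, then $|\langle r,a_j\rangle|\ge3\theta$ for at most $2\tau/p$ indices $j\in V$.

## III. Approximating Matrix-based Rényi's Entropy: Clusters and Low Rank in a Hadamard Root

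### A. Two Norm Inequalities

The first lemma transfers estimates between order $\alpha$ and order two, where a norm is a sum over entries. This is where the structure theorem needs $\alpha>1$.

**Lemma 3.** Let $\mathcal T$ be a completely positive map with $\mathcal T(I)\preceq I$ that does not increase the trace of PSD matrices. Let $\sigma\succeq0$ have trace one, and put $h(x)=\|\mathcal T(\sigma^x)\|_{1/x}$ for $0\le x\le1$. Then $h\le1$, and

$$h(1/2)\ge h(1/\alpha)^{\alpha\alpha'},\qquad h(1/\alpha)\ge h(1/2)^2.$$

*Proof.* Powers of $\sigma$ are taken on its support. For real $y$, the block matrix

$$\begin{pmatrix}\sigma^x&\sigma^{x+iy}\\ \sigma^{x-iy}&\sigma^x\end{pmatrix}$$

is PSD, and it stays PSD when $\mathcal T$ is applied to each block. Hence $\mathcal T(\sigma^{x+iy})=\mathcal T(\sigma^x)^{1/2}E\,\mathcal T(\sigma^x)^{1/2}$ for a contraction $E$. Hölder's inequality gives $\|\mathcal T(\sigma^{x+iy})\|_{1/x}\le h(x)$.

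We use the three-lines theorem for Schatten norms [15]. Let $F$ be an entire matrix function that is bounded on $0\le\mathrm{Re}\,z\le1$, and let $x=(1-t)x_0+tx_1$ with $t,x_0,x_1\in[0,1]$. Then

$$\|F(x)\|_{1/x}\le\sup_y\|F(x_0+iy)\|_{1/x_0}^{1-t}\ \sup_y\|F(x_1+iy)\|_{1/x_1}^{t}.$$

Taking $F(z)=\mathcal T(\sigma^z)$ shows that $h$ is log-convex. The hypotheses give $h(0)\le1$ and $h(1)\le1$, so $h\le1$. Interpolating between $x'$ and an endpoint gives, for $x,x'\in(0,1)$,

$$h(x)\le h(x')^{\min\{x/x',\,(1-x)/(1-x')\}}.$$

The exponent is at least $1/(\alpha\alpha')$ for $(x,x')=(1/\alpha,1/2)$, and at least $1/2$ for $(x,x')=(1/2,1/\alpha)$. ∎

The map $X\mapsto X\circ Y$ satisfies the hypotheses whenever $Y\succeq0$ has diagonal entries at most $1$. For such $Y$ and any $X\succeq0$, the choice $\sigma=X^\alpha/Z(X)$ gives

$$\|X\circ Y\|_\alpha\le\|X\|_\alpha.\tag{3}$$

The second lemma says that lowering the Hadamard exponent slightly has little effect.

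**Lemma 4.** Let $K$ be as in Definition 1, with $n\ge2$. For $0<\eta\le1/2$,

$$\|K^{\circ(1-\eta)}\|_\alpha\le3n^{13\sqrt\eta}\,\|K\|_\alpha.$$

*Proof.* Each function $z\mapsto K_{ij}^z$ is analytic and bounded by $1$ on $\mathrm{Re}\,z>0$, so its Taylor coefficients at $z=1$ are bounded by $1$. Let $F(z)$ be the matrix of Taylor polynomials of degree $k=\lceil2\log n\rceil$. For $|z-1|\le1/2$,

$$\|F(z)-K^{\circ z}\|_\alpha\le n^22^{-k}\le1\le\|K\|_\alpha.$$

For $1\le z\le3/2$, infinite divisibility and (3) give $\|K^{\circ z}\|_\alpha\le\|K\|_\alpha$, and hence $\|F(z)\|_\alpha\le2\|K\|_\alpha$.

By Chebyshev's extremal inequality, a real polynomial of degree $k$ that is bounded by $1$ on $[1,3/2]$ is bounded at $1-\eta$ by $\cosh(k\,\mathrm{arccosh}(1+4\eta))$. This is at most $e^{k\sqrt{8\eta}}\le n^{13\sqrt\eta}$. Applying this to every real linear functional of $F$ gives $\|F(1-\eta)\|_\alpha\le2n^{13\sqrt\eta}\|K\|_\alpha$. ∎

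### B. The Cluster Tree

Fix an integer $H\ge2$, which controls the accuracy. Put

$$M=H^2,\qquad \Delta=n^{1/M},\qquad p_m=\Delta^m/n\quad(0\le m\le M),$$

$$L=\lceil\log n\rceil,\qquad s=\lceil L/H^4\rceil,\qquad L_d=L-ds.$$

The following constants depend only on $\alpha$ and $H$:

$$\delta_0=2^{-3H^4},\qquad\delta=\tfrac12\delta_0^{\alpha\alpha'},\qquad\theta_{M-1}=\frac\delta6,$$

$$T_m=\lceil e^{2/\theta_m^2}\rceil,\qquad\theta_{m-1}=\frac{\theta_m}{6\sqrt{T_m}},\qquad q=M\prod_{m=0}^{M-1}T_m.$$

Finally, let $g=\lceil C\ln n\rceil$ for a sufficiently large $C=C(\alpha,H)$, and let $D=2Mg\Delta$. We take $n$ large in terms of $\alpha$ and $H$.

The root $A=K^{\circ1/L}$ is the Gram matrix of unit vectors $a_1,\dots,a_n$. Draw independent $p_m$-samples $\Lambda^d_m$ for $0\le d<H$ and $0\le m\le M$. We call them *pools*; note that $\Lambda^d_M=[n]$.

Each node of the tree carries a subset of $[n]$, a depth and a level. The top node carries $[n]$ and has depth and level zero. Algorithm 1 defines the rest of the tree. We name a node by its set, although different nodes may carry equal or empty sets.

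---

**Algorithm 1** Expansion of a node

**Input:** A node $V$ of depth $d$ and level $l$.

**Output:** A PSD matrix $B_V$ and the children of $V$.

1. Put $\Lambda_m=\Lambda_m^d\cap V$ and $m_0=\min\{l+H,M\}$.
2. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{a_k:k\in\Lambda_{m_0}\}$, and put $y_j=a_j-\Pi a_j$. Let $P$ and $Y$ be the Gram matrices of $(\Pi a_j)_{j\in V}$ and $(y_j)_{j\in V}$, so that $A_V=P+Y$.
3. For $m_0\le m<M$ and $i\in V$, run matching pursuit [16] from $r_i^0=y_i$. At step $t=0,\dots,T_m$, choose the first *pivot* $k\in\Lambda_m$ that maximizes $|\langle r_i^t,y_k\rangle|$. Call the maximum $\mu_i^t$, and put $r_i^{t+1}=r_i^t-\langle r_i^t,y_k\rangle y_k$. If $\Lambda_m$ is empty, put $\mu_i^t=0$ and $r_i^{t+1}=r_i^t$.
4. Let $N_m(i)$ be the set of $j\in V$ such that $\mu_i^t\le\theta_m$ and $|\langle r_i^t,y_j\rangle|\ge3\theta_m$ for some $1\le t\le T_m$.
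5. **Return** $B_V=P^{\circ L_{d+1}}$ and, for each pair $c=(m,\ell)$ with $m_0\le m<M$ and $\ell\in\Lambda_{m+1}$, a child of depth $d+1$ and level $m$ with the set
$$V_c=\{j\in N_m(\ell):\ \ell\in N_m(j)\}.$$

---

A node of depth $d$ has $dH\le l<M$, so $d<H$. If $m_0=M$, then $Y=0$ and there are no children. In step 5, the condition $j\in N_m(\ell)$ makes a child small and easy to find. The reverse condition $\ell\in N_m(j)$ keeps each index in few children.

**Theorem 1.** For every $K$ as in Definition 1, the following hold with probability $1-o(1)$.

(a) Every node of level $l$ has at most $g/p_l$ elements. Each of its elements lies in at most $D$ of its children, and its matrix $P$ has rank at most $2gn^{1/H}$.

(b) Summing over all nodes,

$$n^{-4\alpha/H}Z(K)\le\sum_VZ(B_V)\le n^{15\alpha/H}Z(K).$$

The proof uses two deterministic lemmas about a single node. The first shows that the children account for every large entry of the residual $Y$. Its descent through pools of decreasing density recalls the distance oracles of Thorup and Zwick [17]. Its choice of stopping time adapts Jones's convergence proof for projection pursuit [18].

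**Lemma 5.** There are sets $J_c\subseteq V$, one for each child, such that each index lies in at most $q$ of them and

$$\{(i,j):|Y_{ij}|\ge\delta\}\subseteq\bigcup_cJ_c\times V_c.$$

*Proof.* Step $t$ of a pursuit lowers the squared length of the residual by at least $(\mu_i^t)^2$, so $\sum_t(\mu_i^t)^2\le1$. Therefore $u_i^t=y_i-r_i^t$ is a combination of the first $t$ pivot vectors, and the absolute values of its coefficients sum to at most $\sqrt t$.

Put $R_M(i)=\{i\}$. For $m_0\le m<M$, let $R_m(i)\subseteq\Lambda_m$ consist of the first $T_m$ pivots of the level-$m$ pursuits of all members of $R_{m+1}(i)$. For $c=(m,\ell)$, put $J_c=\{i:\ell\in R_{m+1}(i)\}$. Each index lies in at most $q$ of these sets.

Fix $i,j$ with $|Y_{ij}|\ge\delta$. Suppose that, for some $m$ with $m_0\le m<M$, we have

$$\ell\in R_{m+1}(i),\qquad|Y_{\ell j}|\ge6\theta_m.\tag{4}$$

This holds for $m=M-1$ and $\ell=i$. Consider the level-$m$ pursuits of $\ell$ and $j$. There is a time $1\le t\le T_m$ at which both $\mu_\ell^t$ and $\mu_j^t$ are at most $\theta_m/\sqrt t$. Otherwise we would have

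$$2\ge\sum_{t=1}^{T_m}\big((\mu_\ell^t)^2+(\mu_j^t)^2\big)>\theta_m^2\ln T_m\ge2.$$

At that time $|\langle u_\ell^t,r_j^t\rangle|\le\theta_m$ and $|\langle r_\ell^t,u_j^t\rangle|\le\theta_m$. Hence

$$|\langle y_\ell,r_j^t\rangle-\langle r_\ell^t,y_j\rangle|=|\langle u_\ell^t,r_j^t\rangle-\langle r_\ell^t,u_j^t\rangle|\le2\theta_m.\tag{5}$$

If $|\langle u_\ell^t,y_j\rangle|\le\theta_m$, then (4) gives $|\langle r_\ell^t,y_j\rangle|\ge5\theta_m$, and (5) gives $|\langle y_\ell,r_j^t\rangle|\ge3\theta_m$. Thus $(i,j)\in J_c\times V_c$ for $c=(m,\ell)$, as required.

Otherwise some pivot $\ell'\in R_m(i)$ has $|Y_{\ell'j}|>\theta_m/\sqrt{T_m}=6\theta_{m-1}$. This forces $m>m_0$, because $y_k=0$ for $k\in\Lambda_{m_0}$. So (4) holds with $m-1$ and $\ell'$. The descent must therefore end in the first case. ∎

The second lemma shows that multiplication by $Y$ strongly contracts any PSD matrix that is not concentrated on the children. This alternative between low rank and small clusters is in the spirit of the small-set expansion theorem of Arora, Barak and Steurer [19], although we do not use that theorem.

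**Lemma 6.** Suppose that each index lies in at most $D$ children of $V$, and let $X\ne0$ be a PSD matrix indexed by $V$. Then

$$\sum_cZ(X_{V_c})\le D^\alpha Z(X).\tag{6}$$

If also $\|X\circ Y\|_\alpha\ge\delta_0\|X\|_\alpha$, then

$$Z(X)\le(qD/\delta^4)^\alpha\sum_cZ(X_{V_c}).\tag{7}$$

*Proof.* Put $\sigma=X^\alpha/Z(X)$. We apply Lemma 3 to the maps $\mathcal T_1(E)=E\circ Y$ and $\mathcal T_2(E)=D^{-1}\bigoplus_cE_{V_c}$, and call the resulting functions $h_1$ and $h_2$. Since

$$h_2(1/\alpha)^\alpha=\frac{\sum_cZ(X_{V_c})}{D^\alpha Z(X)},\tag{8}$$

the bound $h_2\le1$ gives (6).

Let $\nu=\sigma^{1/2}\circ\sigma^{1/2}$. This is a PSD matrix, and its entries form a probability distribution on $V\times V$. The hypothesis says that $h_1(1/\alpha)\ge\delta_0$, so

$$\sum_{i,j}\nu_{ij}Y_{ij}^2=h_1(1/2)^2\ge4\delta^2.$$

As $|Y_{ij}|\le1$, the pairs with $|Y_{ij}|\ge\delta$ have $\nu$-measure at least $\delta^2$. Apply Lemma 5, and then the Cauchy–Schwarz inequality for the PSD form $\nu$ and for the sum over $c$:

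$$\delta^4\le\Big(\sum_c\nu(J_c\times V_c)\Big)^2\le\sum_c\nu(J_c\times J_c)\sum_c\nu(V_c\times V_c)\le qD^2\,h_2(1/2)^2.$$

Lemma 3 now gives $h_2(1/\alpha)\ge\delta^4/(qD^2)$. Substituting in (8) proves (7). ∎

*Proof of Theorem 1.* (a) A possible node is specified by fewer than $H$ pairs $(m,\ell)$, so there are at most $(Mn)^H$ possible nodes. Fix one of depth $d$ and condition on the pools of smaller depth, which determine its set $V$.

Each residual $r=r_i^t$ has length at most $1$ and lies in $\ker\Pi$, so $\langle r,y_j\rangle=\langle r,a_j\rangle$. Lemma 2 with $\theta=\theta_m$ and $\tau=g/(2T_m)$ therefore gives

$$|N_m(i)|\le g/p_m\quad\text{for all }i\in V.\tag{9}$$

This bounds the size of every child. The top node has $n=1/p_0$ elements.

The set $N_m(j)$ is determined by $\Lambda_{m_0}$ and $\Lambda_m$, so it is independent of $\Lambda_{m+1}$. By (2),

$$|N_m(j)\cap\Lambda_{m+1}|\le2g\Delta,\qquad|\Lambda_m|\le2gp_m/p_l\quad(m\ge l).\tag{10}$$

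The first bound shows that $j$ lies in at most $D$ children. The second, with $m=m_0$, bounds the rank of $P$. For large $C$, a union bound makes all these statements hold at all nodes with probability $1-o(1)$. We assume them from now on.

(b) Fix a nonempty node $V$ of depth $d$. Put $k=L_d$ and $b=\sum_{t\le s}\binom Lt$. All terms in

$$A_V^{\circ k}=\sum_{t=0}^k\binom ktP^{\circ(k-t)}\circ Y^{\circ t}$$

are PSD. For $t<s$, (3) gives $\|P^{\circ(k-t)}\circ Y^{\circ t}\|_\alpha\le\|B_V\|_\alpha$. For $t\ge s$ we have $\binom kt\le\binom ks\binom{k-s}{t-s}$. So the terms with $t\ge s$ sum to at most $\binom ksX_s$ in the PSD order, where

$$X_t=Y^{\circ t}\circ A_V^{\circ(k-s)}.$$

Consequently

$$\|A_V^{\circ k}\|_\alpha\le b\|B_V\|_\alpha+b\|X_s\|_\alpha.\tag{11}$$

Suppose first that $\|X_{t+1}\|_\alpha\le\delta_0\|X_t\|_\alpha$ for all $0\le t<s$. We have $\delta_0^s\le n^{-3}$, $\|X_0\|_\alpha\le n$ and $b\le2n$. The last term of (11) is then at most $2/n\le\frac12\|A_V^{\circ k}\|_\alpha$, and it can be absorbed on the left.

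Otherwise (7) applies to $X_t$ for some $t<s$. Using (3) twice,

$$Z(X_s)\le Z(X_t)\le(qD/\delta^4)^\alpha\sum_cZ\big(A_{V_c}^{\circ(k-s)}\big).$$

In both cases, with $\Gamma=2bqD/\delta^4$,

$$Z\big(A_V^{\circ L_d}\big)\le\Gamma^\alpha\Big[Z(B_V)+\sum_cZ\big(A_{V_c}^{\circ L_{d+1}}\big)\Big].$$

Iterating from the top node, where $A^{\circ L}=K$, gives $Z(K)\le\Gamma^{\alpha H}\sum_VZ(B_V)$. The entropy bound for binomial sums gives $b\le2^{2\sqrt{sL}}=n^{2/H^2+o(1)}$, and $D=n^{1/H^2+o(1)}$. Hence $\Gamma^H\le n^{3/H+o(1)}$, which proves the lower bound.

For the upper bound, $B_V\preceq A_V^{\circ L_{d+1}}$, so (3) gives $Z(B_V)\le Z(A_V^{\circ L_H})$. Repeated use of (6) yields

$$\sum_VZ(B_V)\le HD^{\alpha H}Z(A^{\circ L_H}).$$

Here $A^{\circ L_H}=K^{\circ(1-\eta)}$ with $\eta=Hs/L\le H^{-2}$. By Lemma 4, the right side is at most $n^{14\alpha/H+o(1)}Z(K)$. ∎

**Remark 1.** Theorem 1 is a worst-case counterpart of the clustered low-rank approximation in [4]. The low-rank matrices approximate a Hadamard root, and the clusters overlap and occur at several scales. No condition number appears. Letting $H$ grow slowly with $n$ makes the rank, the overlap and the approximation factor all $n^{o(1)}$.

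## IV. Approximating Matrix-based Rényi's Entropy: Sampling the Cluster Tree

### A. Additive Approximation

Building the whole tree may need $n^2$ entries, so we sample paths in it. A cluster with large eigenvalues can matter even if few paths reach it. However, eigenvalues of size about $1/\rho$ are visible on a $\rho$-sample, where each path is cheaper by a factor of about $\rho$. We therefore treat each scale $\rho$ separately.

Given a $\rho$-sample $U_\rho$, let $n_\rho(V)$ be the number of eigenvalues of $(B_V)_{V\cap U_\rho}$ that are at least $2g$.

---

**Algorithm 2** Entropy estimation by random paths

**Input:** Entry access to $K$, the order $\alpha$, and the integer $H$.

**Output:** An additive approximation of $S_\alpha(G)$.

1. Draw the pools. For each $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge1/n$, draw an independent $\rho$-sample $U_\rho$. Run $\lceil n^{2/H}\rho^{1-\alpha}\rceil$ independent paths from the top node, as in steps 2 and 3.
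2. At a node $V$, compute $n_\rho(V)$ and draw $m$ uniformly from $\{0,\dots,M-1\}$. Stop if $m<m_0$, or $p_m>g\rho$, or $\Lambda_{m+1}=\emptyset$. Otherwise draw $\ell$ uniformly from $\Lambda_{m+1}$ and move to the child $(m,\ell)$.
3. Give the path the score $\rho^{-\alpha}\sum_Vn_\rho(V)/\pi(V)$, summed over the nodes visited. Here $\pi(V)$ is the product of the probabilities $1/(M|\Lambda_{m+1}|)$ of the moves that led to $V$. Let $\hat F_\rho$ be the average score.
4. **Return** (1) with $Z(K)$ replaced by $\hat Z=\sum_\rho(\hat F_\rho+n)$.

---

**Theorem 2.** Fix $\alpha>1$, $0<\gamma<1$ and an integer $H\ge16\alpha'/\gamma$. With probability $1-o(1)$, Algorithm 2 reads at most $n^{\max\{1,\,2-2/\alpha\}+\gamma}$ entries and returns $S_\alpha(G)$ to within $\gamma\log n$.

*Proof.* Assume the conclusions of Theorem 1, including (9) and (10). Write $F=\sum_VZ(B_V)$ and $F_\rho=\rho^{-\alpha}\sum_Vn_\rho(V)$.

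*Eigenvalue counts.* Let $\mathcal N_V(x)$ be the number of eigenvalues of $B_V$ that are at least $x$. By Lemma 1 and a union bound, with probability $1-o(1)$ every node $V$, of level $l$, satisfies

$$\mathcal N_V(5g/\rho)\le n_\rho(V)\le\mathcal N_V(1/\rho)\le\rho|V|\le g\rho/p_l\tag{12}$$

for all $\rho$. The third inequality uses $\mathrm{tr}\,B_V\le|V|$. In particular, $F_\rho\le F$.

Conversely, every eigenvalue $x\ge5g$ lies in $[5g/\rho,10g/\rho)$ for one of our values of $\rho$. The number of remaining eigenvalues is at most $\sum_V|V|\le HD^Hn$. Therefore

$$F\le(10g)^\alpha\Big(HD^Hn+\sum_\rho F_\rho\Big).\tag{13}$$

*Accuracy.* Condition on the pools and the samples $U_\rho$. By (12), $n_\rho(V)=0$ when $p_l>g\rho$. Levels increase along a path, so every other node is visited with probability $\pi(V)>0$. A score therefore has mean $F_\rho$.

By (10), a move from level $l$ to a given child of level $m$ has probability at least $p_l/(Dp_m)$. These ratios telescope, so a node of level $l$ has $\pi(V)\ge1/(D^Hnp_l)$. With (12), every score lies between $0$ and $HgD^Hn\rho^{1-\alpha}$. It follows that

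$$\mathrm{Var}\,\hat F_\rho\le n^{-1/H+o(1)}\,nF_\rho.$$

Chebyshev's inequality shows that, with probability $1-o(1)$, $|\hat F_\rho-F_\rho|\le(F_\rho+n)/2$ for all $O(\log n)$ values of $\rho$. Together with (13), this gives

$$n^{-1/H-o(1)}F\le\hat Z\le n^{o(1)}(F+n).$$

Theorem 1(b) and $Z(K)\ge n$ now imply $|\log(\hat Z/Z(K))|\le(16\alpha/H)\log n$. By (1), the error in the entropy is at most $\gamma\log n$.

*Entries read.* Fix $\rho$ and put $\bar\rho=gn^{1/H}\rho$. Let $W^d$ be the union of $U_\rho$ and all pools $\Lambda_m^{d'}$ with $d'\ge d$ and $p_m\le\bar\rho$. At a node of depth $d$, the sets $N_m(\ell)$ are independent of $W^{d+1}$. So (2), (9) and a union bound give, with probability $1-o(1)$,

$$|W^0|=O(gn\bar\rho),\qquad|N_m(\ell)\cap W^{d+1}|=O(g\bar\rho/p_m)\quad\text{whenever }p_m\le\bar\rho.\tag{14}$$

At a node $V$ of depth $d$, a path keeps only the list $V\cap W^d$. Since $p_l\le g\rho$, this list contains $\Lambda_{m_0}$. It also contains $V\cap U_\rho$, and the pools $\Lambda_m$ and $\Lambda_{m+1}$ whenever $p_m\le g\rho$. The work at the node has three parts.

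(i) Read the entries of $A$ between the list and $\Lambda=\Lambda_{m_0}$. By (10) and (14), there are $O(g^2n^{1+1/H}\bar\rho)$ of them. The formula $P_{jk}=A_{j\Lambda}(A_\Lambda)^{+}A_{\Lambda k}$ gives $P$ on the list, and hence $n_\rho(V)$. Each entry of $Y$ on the list now costs one further entry of $K$.

(ii) Run the pursuit of $\ell$, which needs $O(|\Lambda_m|)=O(gnp_m)$ entries. Its residuals are combinations of $O(1)$ of the vectors $y_k$, so testing whether $j\in N_m(\ell)$ costs $O(1)$ entries. Test every $j\in V\cap W^{d+1}$.

(iii) For each $j$ that passes, run the pursuit of $j$ and test whether $\ell\in N_m(j)$. By (14), this costs

$$O(g\bar\rho/p_m)\cdot O(gnp_m)=O(g^2n\bar\rho)$$

entries. The indices that pass both tests form the list $V_c\cap W^{d+1}$ of the child.

One path thus reads $n^{1+2/H+o(1)}\rho$ entries. Every entry read at scale $\rho$ lies in $W^0\times W^0$, and no entry need be read twice. The total at this scale is at most

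$$n^{4/H+o(1)}\min\{n\rho^{2-\alpha},\,n^2\rho^2\}.$$

If $\alpha\le2$, the minimum is at most $n$. If $\alpha>2$, it is at most $n^{2-2/\alpha}$, by the first term for $\rho\ge n^{-1/\alpha}$ and by the second otherwise. Summing over $\rho$ completes the proof. ∎

### B. Relative Approximation

Theorem 2 gives a relative error when the entropy is of order $\log n$. Smaller entropies are handled by direct sampling. Recall that $\beta=\frac{1-\epsilon}{1+\epsilon}$.

---

**Algorithm 3** Entropy estimation with relative error

**Input:** Entry access to $K$, the order $\alpha$, the error $\epsilon$, a number $\beta'\in(\beta,1)$, and a small constant $S_*=S_*(\alpha,\epsilon)>0$.

**Output:** A relative approximation of $S_\alpha(G)$.

1. Put $\gamma=\beta(\beta'-\beta)/48$ and draw an $n^{\beta'-1}$-sample $U$. Run Algorithm 2 on $K_U$ with $H=\lceil16\alpha'/\gamma\rceil$ to obtain $\hat S$. If $\hat S\ge\frac\beta{12}\log n$, **return** $(1+\epsilon)(\hat S-\gamma\log n)$.
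2. Draw $\lceil\sqrt n\rceil$ independent uniform indices and compute the entropy of their normalized Gram matrix. If it is at least $S_*$, **return** it.
3. Average $1-K_{ij}^2$ over $\lceil200n/\epsilon^2\rceil$ independent uniform pairs $(i,j)$. **Return** the average multiplied by $\alpha'/(2\ln2)$.

---

**Theorem 3.** Fix $\alpha>1$, $0<\epsilon<1$ and $\zeta>0$, and choose $\beta'\le\beta+\zeta/3$. For large $n$, with probability at least $0.9$, Algorithm 3 has relative error at most $\epsilon$ and reads

$$O\big(n/\epsilon^2+n^{\beta\max\{1,\,2-2/\alpha\}+\zeta}\big)$$

entries.

*Proof.* Write $S=S_\alpha(G)$, $N=n^{\beta'}$ and $\rho=N/n$. With probability $1-o(1)$ we have $N/2\le|U|\le2N$. The number of entries then follows from Theorem 2.

*Step 1.* Apply Lemma 1 to $K$ with $g=\lceil16\ln n\rceil$. It gives $\|K_U\|_\alpha\le2\rho\|K\|_\alpha+g|U|^{1/\alpha}$. It also gives $\rho\lambda_k(K)\le4\lambda_k(K_U)$ whenever $\rho\lambda_k(K)\ge2g$. Since the numbers $\rho\lambda_k(K)$ sum to $N$,

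$$\rho^\alpha Z(K)\le4^\alpha Z(K_U)+(2g)^{\alpha-1}N.$$

As $Z(K_U)\ge N/2$, the quantity $Z(K_U)$ is within a factor $O(g^\alpha)$ of $\max\{\rho^\alpha Z(K),N\}$. By (1), the entropy of the subsample is within $O(\log\log n)$ of

$$S'=\min\{S,\beta'\log n\}.$$

Since $\beta'<1$, Theorem 2 gives $|\hat S-S'|\le\gamma\log n$ with probability $1-o(1)$.

If step 1 returns, then $S\ge\frac\beta{24}\log n$, so $2\gamma\log n\le(\beta'-\beta)S$. Also $S'\ge\beta'S$, because $S\le\log n$. Hence $\beta S\le\hat S-\gamma\log n\le S$, and the output is correct. If step 1 does not return, then $S'<\frac\beta6\log n$, and so $S=S'<\frac16\log n$.

*Step 2.* Write $K_{ij}=\langle\phi_i,\phi_j\rangle$ and $\Sigma=\frac1n\sum_i\phi_i\phi_i^\top$, and let $\hat\Sigma$ be the same average over the sampled indices. These matrices have the same nonzero eigenvalues as the corresponding normalized Gram matrices. We have $\mathbb E\|\hat\Sigma-\Sigma\|_2^2\le n^{-1/2}$, so $\|\hat\Sigma-\Sigma\|_\infty\le n^{-1/5}$ with probability $1-o(1)$. Since $\|\hat\Sigma-\Sigma\|_1\le2$,

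$$\|\hat\Sigma-\Sigma\|_\alpha\le2n^{-1/(5\alpha')},\qquad\text{whereas}\qquad\|\Sigma\|_\alpha=2^{-S/\alpha'}\ge n^{-1/(6\alpha')}.$$

The computed entropy is therefore $S+o(1)$. If step 2 returns, its output is correct. Otherwise $S\le2S_*$.

*Step 3.* Put $x=1-\lambda_1(G)$ and $w=1-\mathrm{tr}(G^2)$. From $Z(G)\le\lambda_1(G)^{\alpha-1}$ we get $x\le1-2^{-S}\le2S_*$. For $a\in\{\alpha,2\}$,

$$(1-x)^a\le\mathrm{tr}(G^a)\le(1-x)^a+x^a.$$

So as $x\to0$, uniformly in $G$, we have $S\ln2=(1+o(1))\alpha'x$ and $w=(1+o(1))2x$. Choose $S_*$ so small that $\alpha'w/(2\ln2)$ is within a factor $1\pm\epsilon/3$ of $S$.

It remains to estimate $w$, which is the mean of the numbers

$$w_{ij}=1-K_{ij}^2=\tfrac12\|\phi_i\phi_i^\top-\phi_j\phi_j^\top\|_2^2.$$

We argue as for average distances in a metric [20]. Averaging $w_{ij}\le2w_{ik}+2w_{jk}$ over $k$ gives $w_{ij}\le2nw$. One sample thus has variance at most $2nw^2$. By Chebyshev's inequality, the average is within a factor $1\pm\epsilon/3$ of $w$ with probability at least $0.91$. ∎

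**Remark 2.** The bound of Theorem 3 becomes a worst-case bound if the algorithm is stopped when it exceeds its budget. For fixed parameters the arithmetic is polynomial in $n$, but it includes eigenvalue computations on large matrices. The constants $T_m$ form a tower of exponentials of height about $H^2$, so the theorem takes effect only for very large $n$.

### C. Lower Bounds

The second construction below is the kernel form of the heavy-element example used for discrete distributions [12].

**Theorem 4.** For all $\alpha>1$ and $0<\epsilon<1$,

$$Q_{\alpha,\epsilon}(n)=\Omega\big(n+n^{\beta(2-2/\alpha)}\big).$$

This holds even if $K$ is promised to be a Gaussian kernel matrix.

*Proof.* Suppose that a fixed input and a random input never share a correct answer. Run an algorithm on both with the same random choices. If it succeeds on each with probability $2/3$, then with probability at least $1/3$ its run on the fixed input reads an entry where the two inputs differ. Suppose that it reads at most $Q$ entries.

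First let all points coincide, so that the entropy is zero. Moving one uniformly random point makes the entropy positive. A given entry changes with probability at most $2/n$, so $Q\ge n/6$.

Next take a regular simplex whose off-diagonal kernel values are $n^{-2}$. Then $\lambda_1(K)\le2$, so its entropy $S$ is at least $\log n-1$. Choose a uniformly random set of $k=\lceil2n^{1-\beta/\alpha'}\rceil$ points and move them all onto one of its members. Now $\lambda_1(K)\ge k$, and the new entropy is at most

$$\alpha'\log(n/k)\le\beta\log n-\alpha'<\beta S.$$

The two inputs thus share no correct answer. A given entry changes with probability at most $(k/n)^2$, so $Q\ge\frac13(n/k)^2=\Omega(n^{2\beta/\alpha'})$. ∎

Theorems 3 and 4 together give our main result.

**Corollary 1.** Fix $\alpha>1$ and $0<\epsilon<1$. Then

$$Q_{\alpha,\epsilon}(n)=\begin{cases}\Theta(n)&\text{if }\beta(2-2/\alpha)<1,\\ n^{\beta(2-2/\alpha)+o(1)}&\text{otherwise.}\end{cases}$$

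The first case includes all orders $1<\alpha\le2$, for every $\epsilon$.

### D. Mutual Information and Total Correlation

The joint entropy of several variables is the entropy of the normalized Hadamard product of their Gram matrices. Mutual information and total correlation are linear combinations of joint entropies [2], [4].

**Corollary 2.** Fix $1<\alpha\le2$, $\epsilon>0$ and the number of variables. With probability at least $2/3$, $O(n)$ kernel evaluations give the matrix-based mutual information and total correlation to within $\epsilon$ times the joint entropy of all the variables.

*Proof.* Hadamard products of infinitely divisible matrices are infinitely divisible. By (3), the joint entropy of a subset of the variables is at most that of all of them. Apply Theorem 3 to each term with a smaller $\epsilon$, and take the median of a constant number of repetitions. ∎

## V. Conclusion

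We determined how many kernel evaluations are needed to approximate matrix-based Rényi's entropy to a fixed relative error. The number is linear for $1<\alpha\le2$. For all $\alpha>1$ its exponent is given by one formula, which does not distinguish integer from fractional orders. The saving comes from infinite divisibility, through a decomposition of a Hadamard root into clusters and low-rank parts.

Three questions remain open here. The first is whether the arithmetic can also be made almost linear, with practical constants. The second is whether the additive error $\gamma\log n$ in Theorem 2 can be lowered to a constant with the same exponent. The third concerns the orders $\alpha\le1$, where Lemma 3 gives no information.

## Appendix

### A. Proof of Lemma 1

Write $X$ as the Gram matrix of vectors $\psi_j\in\mathbb R^n$ of length at most $1$. Put $\Sigma=\sum_{j\in V}\psi_j\psi_j^\top$, and let $\Sigma'$ be the same sum over $V\cap U$. These have the same nonzero eigenvalues as $X$ and $X_{V\cap U}$.

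Let $E=\rho\Sigma+gI$. Splitting $gI$ into $g$ copies of $I$ expresses $E^{-1/2}(\Sigma'+gI)E^{-1/2}$ as a sum of independent PSD matrices of operator norm at most $1/g$, with total mean $I$. By the matrix Chernoff inequality [21, Thm. 1.1], such a sum has an eigenvalue below $1/2$ with probability at most $ne^{-g/8}$. It has an eigenvalue above $2$ with probability at most $n(e/4)^g\le ne^{-g/8}$.

Outside these events, $\frac12E\preceq\Sigma'+gI\preceq2E$. The monotonicity of eigenvalues gives the claim. ∎

### B. Proof of Lemma 2

We use the sample compression argument of Littlestone and Warmuth [22], with the perceptron algorithm. Let $\mathcal B$ be the family of sets

$$\{j\in V:\langle w,a_j\rangle\ge\langle w,a_i\rangle\},$$

where $i\in V$ and $w$ is a sum of $\lfloor\theta^{-2}\rfloor$ differences $a_j-a_k$, with zero differences allowed. This family does not depend on $\Lambda$ and has at most $n^{1+2/\theta^2}$ members. With the stated probability, $\Lambda$ meets every member of size greater than $\tau/p$.

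Let $r$ be as in the lemma, and suppose that $B=\{j:\langle r,a_j\rangle\ge3\theta\}$ is nonempty. Start from $w=0$. While some $j\in B$ and $k\in\Lambda$ satisfy $\langle w,a_j-a_k\rangle\le0$, add $a_j-a_k$ to $w$. After $t$ additions, $\langle w,w\rangle\le4t$ and $\langle r,w\rangle\ge2\theta t$. So the process stops with $t\le\theta^{-2}$.

Choose $i\in B$ to minimize $\langle w,a_i\rangle$. The corresponding member of $\mathcal B$ contains $B$ and misses $\Lambda$, so $|B|\le\tau/p$. The same argument applies to $-r$. ∎
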